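# Storage and One Price Step Break the Cournot Limit: A Mixed-Strategy Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal-cost pricing (MCP) induces optimal investment by price takers, and this benchmark is usually read as the limit of a market with many strategic investors. We show that this reading can fail once energy storage is present. We study quantity competition in investment and operation, with polyhedral constant-returns technologies and comparable numbers of investors per technology. The supply curve is affine in every time slot, except that it may have steps in one slot. Suppose that, at the social optimum, some investors sell and others buy in that slot, and that the competitive price lies strictly inside a step. We prove that the expected system cost of every Nash equilibrium, pure or mixed, then exceeds the optimum by a positive constant. The constant is not explicit, but it depends neither on the number of investors nor on how the price is chosen at the step. In contrast, all equilibria become efficient if the supply curve is continuous. The proof shows that low-margin sellers and buyers cannot generate, by randomizing, the noise needed to smooth a step.

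## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal T$ | Set of time slots; slot $0$ may have price steps |
| $\mathcal Z_k,\ N_k$ | Plan set and number of investors of type $k$ |
| $q(z),\ C(z)$ | Net output vector and cost of plan $z$ |
| $D,\ Q$ | Demand and total net output of investors |
| $Z,\ \Phi$ | Residual demand and step component of the price in slot $0$ |
| $p,\ p^*$ | Expected equilibrium price and competitive price |
| $SC,\ SC^*$ | Expected and minimum system cost |

## I. Introduction

The case for energy-only electricity markets rests on the efficiency of marginal-cost pricing (MCP) under price taking [2], which extends to variable renewable energy (VRE) and energy storage (ES) [1], [3]. Actual investors affect prices. The usual answer is that this effect disappears as their number grows.

Supply curves, however, have steps, and a planner often builds exactly up to one. The competitive price then lies inside the step and is determined by investors' costs. ES adds a new feature: the investors themselves stand on both sides of this price, since VRE sells while ES charges. We ask:

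- *Does competition among many VRE and ES investors approach the social optimum when the competitive price lies inside a step?*

Pure strategies cannot settle the question, because pure equilibria may not exist. Mixed strategies seem to offer a remedy. If many investors randomize independently, the aggregate noise can dwarf any one of them, and each faces an almost constant expected price. We prove, in the model below, that equilibrium cannot sustain this remedy.

### A. Related work

Zhao, Coyle, Sakti, and Botterud [1] introduced the VRE and ES investment game on which we build. Under MCP, they construct a scarcity-price equilibrium for homogeneous VRE investors, leave ES aside, and observe that their condition is harder to meet with more investors. Under their penalty mechanism, which caps the price, they prove that one equilibrium approaches the optimum.

For linear supply curves, Anunrojwong et al. [4] and Jiang et al. [5] show that the loss from $n$ competing batteries is of order $1/n^2$. The latter list competition under nonlinear prices as an open direction.

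In general equilibrium theory, Novshek and Sonnenschein [6] and Mas-Colell [7] obtain regular competitive equilibria of smooth economies as limits of mixed Cournot equilibria. Roberts [8] and Hart [9] show that *some* limits can be noncompetitive or inefficient, because of price discontinuities or complementarities. Allen [10] studies randomized price selection as a remedy. We show that *no* sequence of equilibria is efficient in the limit when all randomness must come from the players.

Our treatment of ties is the undercutting argument for complements [11]. With indivisible trades, the stepped slot resembles the minority game [12].

### B. Contributions

*Failure of the competitive limit:* We consider affine supply curves with one stepped slot and comparable numbers of investors per type. If the optimum has sellers and buyers inside a step, all equilibria are uniformly inefficient (Theorem 1). We assume no symmetry of strategies and allow any finite number of hours, scenarios, and technologies.

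*A bound on equilibrium noise:* When both sides trade a non-negligible volume in that slot at margins of at most $\varepsilon$, the step component of the price has variance $O(\sqrt\varepsilon\log(1/\varepsilon))$ (Proposition 4).

*The role of each ingredient:* With a continuous curve, all equilibria become efficient. With finitely many steps but no buyers, a suitable tie rule gives pure equilibria that become efficient (Proposition 2).

Sections II and III describe the system and the game. Section IV states the results, Section V gives an example, and Section VI concludes. The appendices contain the proofs.

## II. System Model

### A. VRE and ES investors

A slot $t\in\mathcal T$ is one hour of one scenario. The set $\mathcal T$ is finite, and scenario probabilities are absorbed into prices and costs.

There are $K$ types of investors. An investor of type $k$ chooses a plan $z$, consisting of capacities and operations, from a polyhedral cone $\mathcal Z_k$. The net output $q(z)\in\mathbb R^{\mathcal T}$ and the cost $C(z)$ are linear, and $C(z)\ge c_0|z|$ on $\mathcal Z_k$ for some $c_0>0$. With positive capital costs, the VRE and ES models of [1] have this form, including curtailment, losses, state-of-charge dynamics, and duration limits.

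Type $k$ has $N_k$ investors. We fix $\kappa\ge1$ and assume $N\le N_k\le\kappa N$, where $N\ge1$ is arbitrary.

### B. Supply curve

Let $q_i=q(z_i)$ and $Q=\sum_iq_i$. Conventional resources serve $y=D-Q$ at a convex cost $G(y)$. Their marginal cost in slot $t$ is
$$b_t+a_ty_t+\mathbf 1\{t=0\}\,F(y_0),\qquad a_t>0. \tag{1}$$
The function $F$ is bounded and nondecreasing, and we normalize it so that $0\le F\le1$. A *step* is a jump of $F$.

For $F=0$, (1) is the quadratic cost of [1]. Unlike [1], we use the curve for all real $y_t$, so strategy sets are not coupled. We write $\|q\|^2=\sum_ta_tq_t^2$ and $aq=(a_tq_t)_t$, and $e_0$ is the unit vector of slot $0$.

### C. Social-optimum benchmark

The planner solves
$$\textbf{SO:}\qquad SC^*=\min_{z_k\in\mathcal Z_k}\ \sum_kC(z_k)+G\Big(D-\sum_kq(z_k)\Big).$$
The optimal total output $Q^*$ is unique by strict convexity. The optimality conditions give a *competitive price* $p^*\in\partial G(D-Q^*)$, at which no plan is profitable and optimal plans break even. With $y^*=D-Q^*$, it has the form
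$$p^*=b+ay^*+\lambda^*e_0,\qquad F(y_0^*-)\le\lambda^*\le F(y_0^*+).$$
We say that $p^*$ is *inside a step* if both inequalities are strict.

## III. Deregulated Market: Game Model

Investors choose plans simultaneously. Let $Z=D_0-Q_0$. The MCP price is
$$\pi=b+a(D-Q)+\Phi e_0,\qquad \Phi\in[F(Z-),F(Z+)].$$
A *tie rule* selects $\Phi$ as a measurable function of all plans. It may use full knowledge of costs, for example by selecting $\lambda^*$. Investor $i$ earns $\langle\pi,q_i\rangle-C(z_i)$.

**Definition 1.** An *equilibrium* is a profile of independent random plans with finite second moments, each of which maximizes its investor's expected profit given the others.

We write $U_i$ for the equilibrium profit, $p=\mathbb E\pi$, and $SC$ for the expected system cost. With $\theta_i=b+a(D-\sum_{j\ne i}\mathbb Eq_j)$, a plan $z$ with output $q$ earns
$$\langle\theta_i,q\rangle-C(z)-\|q\|^2+q_0\,\mathbb E[\Phi\mid z_i=z]. \tag{2}$$

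**Proposition 1 (Existence).** *For any numbers of investors, an equilibrium exists under some tie rule.*

## IV. Market Equilibrium under the MCP Mechanism

### A. Where competition works

The first part of the next result is a version of the classical limit theorem.

**Proposition 2.**

*(a) If $F$ is continuous, then $SC\to SC^*$ along every sequence of equilibria with $N\to\infty$.*

*(b) Suppose that no plan buys in slot $0$, that $F$ takes finitely many values, and that every competitive price is inside a step. Under the tie rule $\Phi=F(Z+)$ and for large $N$, there is a pure equilibrium with $SC\le SC^*+O(1/N)$.*

### B. Where competition fails

**Theorem 1.** *In the model of Sections II and III, suppose that*

1. *some competitive price $p^*$ is inside a step, and*
2. *in every social optimum, some type is a net seller and some type is a net buyer in slot $0$.*

*Then there is $\delta>0$, depending only on the market data and $\kappa$, such that for every $N$, every tie rule, and every equilibrium,*
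$$SC\ge SC^*+\delta\qquad\text{and}\qquad|p-p^*|\ge\delta .$$

In such a market the price-taking equilibrium is efficient, yet no amount of Cournot competition approaches it.

### C. Why randomization does not help

**Proposition 3 (Sides and ties).** *In any equilibrium, each investor is a seller ($q_{i0}>0$ almost surely), a buyer ($q_{i0}<0$ almost surely), or idle in slot $0$ ($q_{i0}=0$ almost surely). If there is both a seller and a buyer, then $Z$ is almost surely a continuity point of $F$.*

An expected price inside a step therefore requires a realized price that fluctuates across the step.

Call sellers and buyers *active*. For an active investor, let $x_i=|q_{i0}|$, and let $u_i$ be $U_i$ minus the best profit available with $q_0=0$. Define the largest average margin
$$\varepsilon=\max_{i\text{ active}}\mathbb E[u_i/x_i].$$

**Proposition 4 (Noise bound).** *For each $v>0$ there are $\varepsilon_0,c>0$, depending only on the market data, $\kappa$, and $v$, with the following property. In any equilibrium where expected total sales and expected total purchases in slot $0$ are both at least $v$, and $\varepsilon\le\varepsilon_0$,*
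$$\operatorname{Var}\Phi\le c\sqrt\varepsilon\,\log(1/\varepsilon).$$

*Proof sketch:* An investor is indifferent between a small and a large trade only if a step is less likely to be nearby when it makes the large one. Learning that the market is near a step thus reveals information about every investor who randomizes.

Sellers' and buyers' deviations bound the probability of that event from opposite sides. An entropy inequality and an anti-concentration inequality then limit the total information revealed, and hence the total randomization. Too little randomization remains to move the price across the step.

## V. Numerical Example

Consider two slots, noon and evening, with $D=(20,100)$. Before normalization, marginal cost is $y+40\cdot\mathbf 1\{y>10\}$ at noon and $y$ in the evening. Solar produces only at noon and costs $30$ per unit. Lossless ES costs $20$ per unit shifted.

The optimum builds $60$ units of solar and $50$ units of ES. Residual demand is $(10,50)$ and $p^*=(30,50)$. The noon price is inside the step from $10$ to $50$, so Theorem 1 applies. It also applies after small changes to these numbers.

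For large $N$ there is no pure equilibrium:

- If $Z<10$, solar is unprofitable, and so is discharging at noon. This forces $Z\ge20$.
- If $Z>10$, the solar margin exceeds $20$, so each solar investor supplies at least $20$. This contradicts the bound (4) on total investment.
- If $Z=10$, Proposition 3 rules out charging at noon. A small ES plan is then profitable.

Mixed equilibria exist by Proposition 1, and Theorem 1 shows that they remain inefficient.

## VI. Conclusion

One slot in which VRE sells and ES buys inside a price step is enough to separate all Cournot equilibria of an otherwise affine market from the social optimum. In such a market, adding investors does not substitute for a change of pricing rule, such as the penalty payment of [1].

The result has limitations. We do not compute $\delta$, and we do not treat steps in several slots, price-quantity bids, or correlated strategies. Forecast errors with a continuous distribution, realized after all decisions, make the expected supply curve continuous. For a fixed such distribution, Proposition 2(a) applies instead.

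## Appendix I: Proofs of Propositions 1 and 2

We write $A\lesssim B$ if $A\le cB$ for a constant $c$ that depends only on the market data, $\kappa$, and $v$.

### A. Three inequalities

Raising $q_{i0}$ with the other plans fixed cannot raise $\Phi$. Hence halving a played plan earns at least $\frac12(U_i+\|q_i\|^2)-\frac14\|q_i\|^2$. Also, each coordinate of $q_i$ has nonpositive covariance with its price. Thus
$$\tfrac12\mathbb E\|q_i\|^2\le U_i\le\langle p,\mathbb Eq_i\rangle-C(\mathbb Ez_i). \tag{3}$$
Profits are nonnegative and $\langle\pi,Q\rangle$ is bounded above, so
$$\sum_i\mathbb E|z_i|\lesssim1. \tag{4}$$
In particular, $p$ and $\theta_i$ are bounded, and each type has an investor $j$ with $\mathbb E|z_j|\lesssim1/N$.

Finally, convexity gives $G(D-Q)-G(y^*)\le\langle\pi,Q^*-Q\rangle$. For a social optimum $(z_k^*)$, nonnegative profits then imply
$$SC-SC^*\le\sum_k\big[\langle p,q(z_k^*)\rangle-C(z_k^*)\big]=\langle p-p^*,Q^*\rangle. \tag{5}$$

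### B. Proof of Proposition 1

Simon and Zame [13] consider games with finitely many players, compact metric strategy sets, and a bounded upper hemicontinuous payoff correspondence with nonempty compact convex values. They prove that some measurable selection of payoffs admits a mixed equilibrium.

Apply this with $|z_i|\le M$ and $\Phi$ ranging over $[F(Z-),F(Z+)]$. Bound (4) holds independently of $M$. By (2), all plans with nonnegative profit then lie in a ball independent of $M$. For large $M$, the restriction can therefore be removed. ∎

### C. Proof of Proposition 2

(a) Take $j$ of type $k$ with $\mathbb E|z_j|\lesssim1/N$. By (3), $U_j\lesssim1/N$. A deviation to $z_k^*/\sqrt N$ changes the expected price by $o(1)$, because $F$ is bounded and uniformly continuous. Hence $\langle p,q(z_k^*)\rangle-C(z_k^*)\le o(1)$, and (5) gives the claim.

(b) As in the potential-game argument of [1], minimize system cost plus $\frac12\sum_i\|q_i\|^2$ over pure profiles. Comparison with an equal split of a social optimum gives $SC\le SC^*+O(1/N)$ and $\sum_i\|q_i\|^2=O(1/N)$.

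By optimality, there is $\lambda\in[F(Z-),F(Z+)]$ such that each $z_i$ maximizes
$$\langle\theta_i,q\rangle-C(z)-\|q\|^2+\lambda q_0.$$
Passing to the limit in these optimality conditions shows that every limit point of $b+a(D-Q)+\lambda e_0$ is a competitive price. So for large $N$, $\lambda$ is strictly inside the step, and $Z=y_0^*$.

Actual profit equals the displayed expression plus $(\Phi-\lambda)q_0$, and this extra term is nonnegative at $z_i$. Raising $q_0$ makes it negative. For large $N$, lowering $q_0$ leaves $\Phi$ unchanged, because $q_{i0}\to0$ and $F$ is constant just above $y_0^*$. No deviation is profitable. ∎

## Appendix II: Best Responses and Proof of Proposition 3

For a given type, define
$$\varphi(x;\theta)=\max\{\langle\theta,q(z)\rangle-C(z)-\|q(z)\|^2:\ z\in\mathcal Z_k,\ q_0(z)=x\}.$$
Its domain in $x$ is $\{0\}$, a closed half-line, or $\mathbb R$. Put $g=2a_0$.

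**Lemma 1.** *The function $\varphi+gx^2/2$ is concave and continuous in $x$. On each of $\{x>0\}$ and $\{x<0\}$ within the domain, $\partial_x\varphi$ exists and is Lipschitz in $(x,\theta)$, with a constant $\bar g$ that depends only on the market.*

**Proof:** The objective is coercive, so the maximum is attained and is upper semicontinuous in $x$. Adding $a_0q_0^2$ keeps the objective concave. These facts give the first claim.

Consider $x>0$; the other half-line is the same. Scaling a maximizer gives a smooth minorant of $\varphi$ that touches it at $x$. Hence the concave function $\varphi$ is differentiable at $x$. Since $\varphi$ is also convex in $\theta$, both $\varphi$ and $\partial_x\varphi$ are jointly continuous [14, Theorems 35.1 and 25.7].

A maximizer lies in the relative interior of a face of $\mathcal Z_k$. By concavity it also maximizes over the span of that face subject to $q_0=x$. For each face, the value of this equality-constrained problem, where finite, is a fixed quadratic polynomial in $(x,\theta)$. So $\varphi$ everywhere equals one of finitely many polynomials.

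Off the closed nowhere dense set where two distinct polynomials agree, $\varphi$ locally equals a single one. By continuity, $\partial_x\varphi$ everywhere equals one of finitely many affine functions. A continuous function of this kind on a convex set is Lipschitz. ∎

**Proof of Proposition 3:** Let $\varphi_i=\varphi(\cdot;\theta_i)$, $u_i=U_i-\varphi_i(0)\ge0$, and $Z_{-i}=Z+q_{i0}$. For $x\ne0$ define
$$m(x)=\mathbb EF\big((Z_{-i}-x)\pm\big)+\frac{\varphi_i(x)-\varphi_i(0)}x,$$
with the right limit if $x>0$ and the left limit if $x<0$. This resolves ties in $i$'s favor. The function $m$ is strictly decreasing.

Scaling a plan by a factor just below one wins all ties, so $xm(x)\le u_i$ for all feasible $x\neq0$. A played plan with $q_0=x\ne0$ earns at most $\varphi_i(0)+xm(x)$. Hence, almost surely, such a plan attains $\varphi_i(x)$, satisfies $xm(x)=u_i$, and wins all ties.

If $u_i=0$, a played $x\ne0$ would have $m(x)=0$, and then $(x/2)m(x/2)>0$. So $i$ is idle. If $u_i>0$, then $x=0$ is not played, and $m(x)$ has the sign of $x$ at played values. Since $m$ decreases, only one sign is played.

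A seller and a buyer can both win all ties only if $F(Z-)=F(Z+)$ almost surely. ∎

From now on, assume that both sides are present, so $\Phi=F(Z)$. For active $i$, let $s_i=+1$ for a seller and $s_i=-1$ for a buyer. For $x>0$ put
$$H_i(x)=s_i\,\mathbb EF(Z_{-i}-s_ix),\qquad \psi_i(x)=\varphi_i(s_ix)-\varphi_i(0),\qquad B_i(x)=\frac{u_i-\psi_i(x)}x.$$
Then $H_i$ is nonincreasing and $H_i\le B_i$, with equality at $x_i$ almost surely. These facts force $B_i'(x_i)\le0$.

The function $-x^2B_i'(x)=u_i-\psi_i(x)+x\psi_i'(x)$ starts at $u_i$ and has derivative $x\psi_i''\in[-\bar gx,-gx]$. Set $h_i=\max(-B_i',0)$. It follows that
$$x^2h_i(x)\le u_i,\qquad-\bar gx\le(x^2h_i)'\le0,\qquad x_i^2\le2u_i/g. \tag{6}$$
Since $H_i\le B_i$ and $H_i$ is monotone, almost surely, for all $0<x<x_i<x'$,
$$H_i(x)-H_i(x_i)\le\int_x^{x_i}h_i,\qquad H_i(x_i)-H_i(x')\ge\int_{x_i}^{x'}h_i. \tag{7}$$

**Lemma 2.** *If no plan of type $k$ is profitable at the price vector $\hat p$, then $\mathbb E[u_i/x_i]\lesssim|p-\hat p|$ for every active $i$ of type $k$.*

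**Proof:** By (3), $\frac12\|\mathbb Eq_i\|^2\le\langle p-\hat p,\mathbb Eq_i\rangle$, so $|\mathbb Eq_i|\lesssim|p-\hat p|$. By concavity,
$$\mathbb E[u_i/x_i]=\mathbb E\big[H_i(x_i)+\psi_i(x_i)/x_i\big]\le s_i\mathbb E\Phi+\psi_i'(0+).$$
The right side is the derivative at $0+$ of $x\mapsto\varphi(s_ix;\,p+a\,\mathbb Eq_i)$. With $\hat p$ as the second argument, this derivative is nonpositive, because $\varphi(\cdot;\hat p)\le0=\varphi(0;\hat p)$. Lemma 1 completes the proof. ∎

## Appendix III: Proof of Proposition 4

### A. Probabilistic tools

Sums now range over active investors, so $Z=D_0-\sum_is_ix_i$. Let $(x_i')$ be an independent copy of $(x_i)$, and define
$$\Delta_i=|x_i-x_i'|,\qquad V_S(r)=\sum_{i\in S}\mathbb E\min(1,\Delta_i^2/r^2).$$
We write $V$ when $S$ contains all active investors.

**Esseen's inequality [15].** *There is an absolute constant $A$ such that $\sum_{i\in S}s_ix_i$ lies in any given closed interval of length $r$ with probability at most $A/\sqrt{V_S(r)}$.*

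The next lemma is the standard superadditivity of relative entropy, as used in [16].

**Lemma 3.** *Let $W\ge0$ be a function of $(x_i)$ with $\mathbb EW>0$, and let $L_i=\mathbb E[W\mid x_i]/\mathbb EW$. If $\mathbb E[W\mid(x_i)_{i\in S}]\le M\,\mathbb EW$, then*
$$\sum_{i\in S}\mathbb E\big(1-\sqrt{L_i}\big)^2\le\log M.$$

**Proof:** Under the density $W/\mathbb EW$, the law of $(x_i)_{i\in S}$ has relative entropy at most $\log M$. The reference law is a product, so the marginal relative entropies sum to at most $\log M$. The $i$th is at least $\mathbb E(1-\sqrt{L_i})^2$. ∎

The last tool adapts the Khinchin argument of Gotsman and Linial [17] to arbitrary independent variables.

**Lemma 4.** *For every $\Lambda>0$ there are functions $\omega_i=\omega_i(\Delta_i)\in[0,1]$ such that $\sum_i\mathbb E\omega_i^2\le\Lambda$ and*
$$\operatorname{Var}F(Z)\lesssim e^{-\Lambda/2}+\sum_i\mathbb E\big[\omega_i\,|H_i(x_i)-H_i(x_i')|\big].$$

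**Proof:** Let $\mathcal G$ be generated by the unordered pairs $\{x_i,x_i'\}$. Conditioning on $\mathcal G$ multiplies the squared norm of a Hoeffding component of order $d$ by $2^{-d}$, and it preserves their orthogonality. Hence
$$\operatorname{Var}F(Z)\le2\,\mathbb E\operatorname{Var}(F(Z)\mid\mathcal G).$$

Given $\mathcal G$, $Z$ is a constant plus $T=\frac12\sum_i\sigma_i\Delta_i$, where the $\sigma_i$ are independent uniform signs. Consider an upper level set $E$ of $T$, with conditional probability $\alpha$. Either $E\subset\{T>0\}$ or $E^c\subset\{T<0\}$. By symmetry of $T$, in both cases,
$$\mathbb E[T\mathbf 1_E\mid\mathcal G]\ge\alpha(1-\alpha)\,\mathbb E[|T|\mid\mathcal G].$$
Now $F(Z)$ is a mixture of such indicators, and variance is convex. Khinchin's inequality gives $\mathbb E[|T|\mid\mathcal G]\gtrsim|\Delta|$, where $|\Delta|^2=\sum_i\Delta_i^2$. Let $Z^{(i)}$ be $Z$ with $x_i'$ in place of $x_i$. When $\Delta\neq0$,
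$$\operatorname{Var}(F(Z)\mid\mathcal G)\lesssim\frac{\mathbb E[TF(Z)\mid\mathcal G]}{|\Delta|}=\frac14\sum_i\frac{\Delta_i}{|\Delta|}\,\mathbb E\big[|F(Z)-F(Z^{(i)})|\ \big|\ \mathcal G\big].$$
When $\Delta=0$, the conditional variance is zero.

Let $R=\inf\{r>0:V(r)\le\Lambda\}$. Put $\omega_i=\min(1,\Delta_i/R)$, or $\omega_i=\mathbf 1\{\Delta_i>0\}$ if $R=0$. Then $\sum_i\mathbb E\omega_i^2\le\Lambda$, with equality if $R>0$. In that case
$$\mathbb P(|\Delta|<R)\le e\prod_i\mathbb Ee^{-\omega_i^2}\le e^{1-\Lambda/2}.$$
On $\{|\Delta|\ge R\}$ we have $\Delta_i/|\Delta|\le\omega_i$. Finally, monotonicity of $F$ gives
$$\mathbb E\big[|F(Z)-F(Z^{(i)})|\ \big|\ x_i,x_i'\big]=|H_i(x_i)-H_i(x_i')|.\qquad∎$$

### B. Main argument

Throughout, $\varepsilon$ is sufficiently small, and $o(1)$ refers to $\varepsilon\to0$.

**Step 1: Sizes.** The essential supremum $\bar x_i$ of $x_i$ satisfies $u_i/\bar x_i\le\varepsilon$. By (6), $\bar x_i\lesssim\varepsilon$ and $u_i\lesssim\varepsilon^2$. Across played values, $u_i/x_i=H_i(x_i)+\psi_i(x_i)/x_i$ varies by at most $1+\bar g\bar x_i$. Hence $u_i/x_i\le2$ almost surely.

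**Step 2: A common price slope.** For $w>0$ let
$$W^+=F(Z+w)-F(Z),\qquad W^-=F(Z)-F(Z-w).$$
By (7),
$$\mathbb E[W^{s_i}\mid x_i]\le w\,h_i(x_i-w)\ \text{ if }w<x_i,\qquad\mathbb E[W^{-s_i}\mid x_i]\ge w\,h_i(x_i+w). \tag{8}$$
By (6), $h_i$ has Lipschitz constant $O(u_i^{-2})$ on $[u_i/4,\infty)$. With $f_i=\mathbb Eh_i(x_i)$ and $w\le u_i/4$, we obtain
$$\mathbb EW^{s_i}/w\le f_i+O(w/u_i^2),\qquad\mathbb EW^{-s_i}/w\ge f_i-O(w/u_i^2). \tag{9}$$
Apply (9) to any seller and any buyer, and let $w\to0$. This shows that all $f_i$ equal one number $f$.

If $f=0$, each $x_i$ is the unique zero of $B_i'$, so $\operatorname{Var}\Phi=0$. Assume $f>0$.

Take the largest $u_i$ among sellers and the largest among buyers. Let $u$ be the smaller of these two numbers and $\bar u$ the larger. Define
$$\tau=fu,\qquad\ell=\sqrt{\bar u/f},\qquad\beta=f\ell,\qquad\Lambda=\log(1/\tau).$$
Since $fu_i\le\mathbb E[u_i^2/x_i^2]\le2\varepsilon$, we have $\tau\le\beta^2\le2\varepsilon$.

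To each scale $r\in(0,\ell]$ attach the window $w=\tau^2r$. Then $w\le\tau\beta u\le u/4$. Applying (9) to the two maximizing investors gives
$$\mathbb EW^\pm=fw\,\big(1+O(\beta r/\ell)\big). \tag{10}$$

**Step 3: Margins.** We claim that
$$\varepsilon\lesssim(1+f)/N. \tag{11}$$
Fix a type, and an investor $j$ of that type with $\mathbb E|z_j|\lesssim1/N$. Almost surely, $z_j$ maximizes $\langle\theta_j,q\rangle-C(z)-\|q\|^2+\lambda q_0$ for the following $\lambda$.

- If $j$ is idle, take $\lambda=\mathbb E\Phi$. This works because $\varphi_j$ is concave and $\mathbb EF(Z-x)\to\mathbb E\Phi$ as $x\to0$.
- If $j$ is active, take $\lambda=-\varphi_j'(q_{j0})=s_j\big(H_j(x_j)-x_jh_j(x_j)\big)$. Since $h_j$ is nonincreasing, $|\mathbb E\lambda-\mathbb E\Phi|=\mathbb E[x_jh_j(x_j)]\le f\,\mathbb Ex_j$.

Adding a small multiple of any plan to $z_j$ shows that no plan is profitable at $\theta_j-2aq_j+\lambda e_0$. The same holds at its expectation,
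$$\hat p=p-a\,\mathbb Eq_j+(\mathbb E\lambda-\mathbb E\Phi)e_0.$$
Lemma 2 now gives (11).

**Step 4: Randomization reveals information.** At scale $r$ define
$$L_i^\pm=\frac{\mathbb E[W^\pm\mid x_i]}{\mathbb EW^\pm},\qquad J_i(r)=\Big(1-\sqrt{L_i^+}\Big)^2+\Big(1-\sqrt{L_i^-}\Big)^2.$$
Since $W^\pm\le1$ and $fw=\beta\tau^2r/\ell$, Lemma 3 and (10) give
$$\sum_i\mathbb EJ_i(r)\lesssim\Lambda+\log(\ell/r). \tag{12}$$
Let $\rho_i=h_i/f$. By (8) and (10), with the first inequality requiring $x_i>w$,
$$L_i^{s_i}\le\big(1+O(\beta r/\ell)\big)\rho_i(x_i-w),\qquad L_i^{-s_i}\ge\big(1-O(\beta r/\ell)\big)\rho_i(x_i+w). \tag{13}$$
We draw two consequences.

First, let $\xi_i$ solve $\rho_i(\xi_i)=1$. By (6), $\xi_i\le\ell$. Suppose $d=|x_i-\xi_i|\ge r/2$, so that $w\le d/2$. Since $x^2\rho_i(x)$ is nonincreasing,
$$\rho_i(x_i-w)\le\frac1{1+d/\ell}\ \text{ if }x_i>\xi_i,\qquad\rho_i(x_i+w)\ge1+d/\ell\ \text{ if }x_i<\xi_i.$$
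The relative errors in (13) are $o(\min(1,d/\ell))$. Hence
$$J_i(r)\gtrsim\min\big(1,(x_i-\xi_i)^2/\ell^2\big)\quad\text{whenever }|x_i-\xi_i|\ge r/2. \tag{14}$$

Second, suppose $\rho_i(x_i)\ge4$, which implies $x_i\le\ell$. At a scale with $r/2<x_i\le r$, (6) gives
$$\rho_i(x_i+w)\ge(1-o(1))\rho_i(x_i)-2\bar g\tau^2/f.$$
Here $\tau^2/f=\tau u=o(1)$. So $L_i^{-s_i}\ge\rho_i(x_i)/2\ge2$, and $J_i(r)\gtrsim\rho_i(x_i)$. Summing (12) over the scales $r=2^{-m}\ell$ yields
$$\sum_i\mathbb E\big[x_ih_i(x_i);\ \rho_i(x_i)\ge4\big]\lesssim\sum_{m\ge0}f\,2^{-m}\ell\,(\Lambda+m)\lesssim\beta\Lambda. \tag{15}$$

**Step 5: The two sides are comparable.** We claim that
$$\Lambda\lesssim\log(1/\beta). \tag{16}$$
Consider a side on which all $u_i\le u$. It has at most $\kappa KN$ investors, each trading at most $\sqrt{2u/g}$, and its expected volume is at least $v$.

Suppose $f\le1$. The volume bound gives $u\gtrsim N^{-2}$, while Step 1 and (11) give $\bar u\lesssim N^{-2}$. Thus $\tau\gtrsim\beta^2$.

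Suppose $f>1$. Put $t=v/(2\kappa KN)$ and $r=\sqrt{u/f}\le\ell$. Trades of size at least $t$ carry expected volume at least $v/2$ on this side, and each is at most $\sqrt{2\tau/g}$. Therefore, summing over this side,
$$\sum_i\mathbb P(x_i\ge t)\gtrsim\tau^{-1/2}.$$
If $t\ge4r$, each such trade has $\rho_i(x_i-w)\le1/9$ by (6), so $J_i(r)\gtrsim1$. Since $\ell/r=\beta/\sqrt\tau$, (12) would give $\tau^{-1/2}\lesssim\log(1/\tau)$, which fails for small $\tau$.

Hence $t<4r$. By (11), $\sqrt\tau=fr\gtrsim f/N\gtrsim\varepsilon\gtrsim\beta^2$. In both cases, (16) follows.

**Step 6: Total randomization is small.** We claim that
$$V(\ell)\lesssim\Lambda. \tag{17}$$
Bound (12) is too weak at very small scales, so we sharpen it.

We may assume $V(\ell)>4$. The function $r^2V(r)$ is continuous and tends to $0$ with $r$. Choose $r<\ell$ with $V(r)=4\ell^2/r^2$. Each term of $V(r)$ is at most one, so the active investors split into sets $S$ and $S'$ with
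$$V_S(r),\ V_{S'}(r)\ge\ell^2/r^2.$$

Fix the trades in $S$. We have
$$W^+\le\int\mathbf 1\{Z\le y\le Z+w\}\,dF(y),$$
and similarly for $W^-$. The measure $dF$ has mass at most one, and $w\le r$. Esseen's inequality for $S'$ and (10) give
$$\mathbb E[W^\pm\mid(x_i)_{i\in S}]\le\frac{Ar}\ell\lesssim\frac{\mathbb EW^\pm}{\beta\tau^2}.$$
The same holds with $S$ and $S'$ exchanged. Lemma 3 therefore gives $\sum_i\mathbb EJ_i(r)\lesssim\Lambda$.

If $\Delta_i\ge r$, one of $x_i$ and $x_i'$ is at distance at least $\Delta_i/2\ge r/2$ from $\xi_i$. By (14), such pairs contribute $O(\Lambda)$ to $V(\ell)$. Pairs with $\Delta_i<r$ contribute at most $r^2V(r)/\ell^2=4$. This proves (17).

**Step 7: The price is nearly constant.** Let $x=\min(x_i,x_i')$. By (6) and (7),
$$|H_i(x_i)-H_i(x_i')|\le\int_x^{x+\Delta_i}h_i\le\min(\Delta_i,x)\,h_i(x).$$
Pairs with $\rho_i(x)\ge4$ contribute $O(\beta\Lambda)$ in total, by (15). For the other pairs, $h_i(x)\le4f$ and $xh_i(x)\le\sqrt{u_ih_i(x)}\le2\beta$. The right side is then at most $4\beta\min(1,\Delta_i/\ell)$.

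Lemma 4, the Cauchy–Schwarz inequality, (17), and (16) now give
$$\operatorname{Var}\Phi\lesssim\sqrt\tau+\beta\Lambda+\beta\sqrt{\Lambda V(\ell)}\lesssim\beta\log(1/\beta).$$
Since $\beta\le\sqrt{2\varepsilon}$, Proposition 4 follows. ∎

## Appendix IV: Proof of Theorem 1

Suppose that some sequence of equilibria, with arbitrary $N$ and tie rules, has $SC\to SC^*$.

The expected aggregate plans of the types are bounded by (4). By Jensen's inequality, along a subsequence they converge to a social optimum. By the second hypothesis, expected sales and purchases in slot $0$ are eventually both at least some $v>0$. Also $\mathbb EQ\to Q^*$, so
$$p=p^*+(\mathbb E\Phi-\lambda^*)e_0+o(1).$$

By (3), $\langle p-p^*,\mathbb Eq_i\rangle\ge0$ for every investor. Summing over a type that sells in the limit gives $\mathbb E\Phi\ge\lambda^*-o(1)$. Summing over a type that buys gives $\mathbb E\Phi\le\lambda^*+o(1)$. Hence $p\to p^*$.

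Lemma 2 with $\hat p=p^*$ gives $\varepsilon\to0$. By Proposition 4, $\operatorname{Var}\Phi\to0$, so $\Phi\to\lambda^*$ in probability.

By Proposition 3, however, $Z\ne y_0^*$ almost surely. So $\Phi$ almost surely avoids the open interval $(F(y_0^*-),F(y_0^*+))$, which contains $\lambda^*$. This contradiction proves the cost bound. The price bound follows from (5) after reducing $\delta$. ∎
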